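# Hölder stable cutting plane algorithms: a quasi-polynomial method and a matching lower bound for known optimal value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal terms keep the trial points of a cutting plane method from jumping. We study what this stability costs in oracle calls when a 1-Lipschitz convex function is minimized over the cube inscribed in the unit ball of $\mathbb R^n$. Fix $0<\alpha<1$. A deterministic method is called $(\alpha,\Lambda)$-stable if every step has length at most $\Lambda(d+r)^\alpha$, where $d$ is the Hausdorff distance between consecutive localization sets and $r$ is the Chebyshev radius. For $\Lambda\ge16\max\{1,n^{2\alpha-1}\}$ and $\varepsilon\le1/(n\Lambda)$, a multiscale refinement of the proximal Chebyshev center gives a stable method that finds an $\varepsilon$-optimal point within $(3n)^{J+O(1)}\ln(1/\varepsilon)$ calls, where $J=\log_{1/\alpha}\frac{\ln(1/\varepsilon)}{\ln(n\Lambda)}$. Conversely, suppose that the optimal value $f^*$ is known and the localization sets are taken at level $f^*+\varepsilon$. Then every stable method needs $n^{(1-o(1))J}$ calls in the worst case, provided that $J\to\infty$ and $J=n^{o(1)}$. In this setting, with $\alpha=1/2$, $16\le\Lambda\le n^{O(1)}$ and $\varepsilon=2^{-n}$, the optimal number of calls is $n^{(1+o(1))\log_2n}$. Arithmetic cost is not considered.

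*2020 Mathematics Subject Classification.* Primary: 90C25, 90C60; Secondary: 52A20.

*Key words and phrases.* Nonsmooth optimization, cutting plane method, stabilization, localization set, Chebyshev center, oracle complexity.

## 1. Introduction

Consider the nonsmooth optimization problem
$$\min f(x)\quad\text{s.t. }x\in X=[-n^{-1/2},n^{-1/2}]^n,\tag{1}$$
where $n\ge2$ and $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz. Its optimal value is $f^*$. At a trial point $z^k$, an oracle returns $f(z^k)$ and a subgradient $g^k$.

Two families of cutting plane methods compete for this problem. Center methods converge fast: the center of gravity method needs $O(n\ln(1/\varepsilon))$ calls [13]. Their trial points can jump, however. Cutting the rectangle $[0,1]\times[0,t]$ along a diagonal changes it by at most $t$ in Hausdorff distance, yet moves its centroid by more than $1/6$.

Stabilized methods suppress such jumps by a proximal term or a projection. Their standard bounds are powers of $1/\varepsilon$, namely $O(\varepsilon^{-3})$ in [7] and $O(\varepsilon^{-2})$ in [4, 8, 9]. Linear convergence is known under further assumptions, such as piecewise smoothness together with quadratic growth [10]. Recent methods that cut at the Steiner point or at other slowly moving centers [11, 12] also come with bounds polynomial in $1/\varepsilon$.

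Ouorou [14] combined the two families by adding a proximal term to the Chebyshev center of Elzinga and Moore [5]. Shen, Lv, Guo, Gao and Zhao [17] studied the efficiency of this combination and again arrived at $O(\varepsilon^{-3})$. The underlying question remained: can one method have both the stability of a proximal step and the speed of a center method?

In this paper we formulate stability as a Hölder condition on the steps, with a fixed exponent $\alpha\in(0,1)$ and a constant $\Lambda$; see (4). The condition places no restriction on memory or computation. Proximal Chebyshev steps on the localization set satisfy it with $\alpha=1/2$ whenever the proximal parameter is bounded below. For $\varepsilon\le1/(n\Lambda)$, put
$$\gamma=\frac1\alpha,\qquad J=\log_\gamma\frac{\ln(1/\varepsilon)}{\ln(n\Lambda)}.\tag{2}$$
We prove two results.

* For $\Lambda\ge16\max\{1,n^{2\alpha-1}\}$, there is a Hölder continuous center whose cutting plane method is stable and needs at most $(3n)^{J+O(1)}\ln(1/\varepsilon)$ calls, whether or not $f^*$ is known. For $\alpha=1/2$ its Hölder constant can be independent of the dimension, as for the proximal Chebyshev center. The bound is then $(\ln(1/\varepsilon))^{O(\ln n)}$, in place of a power of $1/\varepsilon$.
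* If the localization sets are taken at the known level $f^*+\varepsilon$, every deterministic stable method needs $n^{(1-o(1))J}$ calls in the worst case, provided that $J\to\infty$ and $J=n^{o(1)}$.

Thus, in the second setting, stability with $\Lambda=n^{O(1)}$ rules out complexity polynomial in $n$ and $\ln(1/\varepsilon)$, and we find the exact exponent of the quasi-polynomial complexity that remains possible. We know of no earlier quasi-polynomial upper bound for a stable method, and of no earlier superpolynomial lower bound for the whole class.

Several ingredients have precedents. Stable selectors built from centroids of enlarged bodies appear in [1, 18]. The closest algorithmic work is [3], which cuts at a weighted centroid of an enlarged body to control total movement. The averaging identity in Lemma 3.1 is the usual one for Steiner points and their functional version [3, 16]. The lower bound uses a resisting oracle, as in [13].

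Section 2 defines stability and presents the algorithm. Section 3 proves the upper bound. Section 4 constructs the worst-case functions, and Section 5 discusses the scope of the results.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is its closed unit ball, and $\mathcal K$ is the family of nonempty compact convex subsets of $B$. We write $d_H$ for the Hausdorff distance, $h_K$ for the support function, $\operatorname{cg}$ for the centroid, and $r(K)$ for the radius of a largest ball in $K$.

## 2. Multiscale proximal Chebyshev center algorithm

The localization sets are $K_1=X$ and
$$K_{k+1}=\{x\in X:\ f(z^i)+\langle g^i,x-z^i\rangle\le u_k,\ i=1,\dots,k\}.\tag{3}$$
We consider two choices of the level $u_k$.

* The *best-value level* is $u_k=\min_{i\le k}f(z^i)$. It needs no prior information.
* The *target level* is $u_k=f^*+\varepsilon$. It is available when $f^*$ is known.

A *cutting plane method* is a deterministic rule that chooses $z^k\in K_k$ from the previous oracle answers. Its number of calls is the first $k$ with $f(z^k)\le f^*+\varepsilon$.

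**Definition 2.1.** Let $0<\alpha<1$ and $\Lambda\ge1$. A cutting plane method is *$(\alpha,\Lambda)$-stable* if, on every instance and until an $\varepsilon$-optimal point has been found,
$$\|z^{k+1}-z^k\|\le\Lambda\big(d_H(K_k,K_{k+1})+r(K_k)\big)^\alpha.\tag{4}$$

The term $r(K_k)$ allows for serious steps and for changes of the proximal parameter. Our algorithm satisfies (4) without this term.

For $K\in\mathcal K$, define the signed distance
$$\psi_K(x)=\max_{\|a\|=1}\{\langle a,x\rangle-h_K(a)\}.$$
It equals $\operatorname{dist}(x,K)$ outside $K$ and $-\operatorname{dist}(x,\partial K)$ on $K$. Its minimum is $-r(K)$, attained at the Chebyshev centers. It is convex and 1-Lipschitz, and
$$|\psi_K-\psi_L|\le d_H(K,L),\qquad\psi_{K+\delta B}=\psi_K-\delta,\qquad L\subset K\ \Rightarrow\ \psi_L\ge\psi_K.\tag{5}$$

The *proximal Chebyshev center* $P_K(y)$ is the minimizer in
$$w_K(y)=-\min_{x\in\mathbb R^n}\Big\{\psi_K(x)+\tfrac14\|x-y\|^2\Big\}.\tag{6}$$
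The number $w_K(y)$ is the analogue of the optimality measure in [7, 17]. Let $W(K)$ be the mean of $w_K$ over the unit sphere, and let $c_0(K)$ be the mean of $P_K$ over $B$.

We correct $c_0(K)$ on a rapidly decreasing sequence of scales. For the construction and its analysis in Section 3, assume
$$\Lambda\ge\Lambda_0:=16\max\{1,n^{2\alpha-1}\}.$$
Put $s=1/(1-\alpha)$ and
$$\delta_l=(16n)^{-s(l+s)}(n\Lambda)^{1-\gamma^l},\qquad l\ge0.$$
For $l\ge1$ these numbers satisfy
$$\frac{\delta_{l-1}}{\delta_l}=(16n)^s(n\Lambda)^{\gamma^l/s},\qquad\delta_l\ge(16n)^l\Big(\frac{16\delta_{l-1}}{\Lambda}\Big)^\gamma.\tag{7}$$
Indeed, since $\gamma s=\gamma+s$, the quotient of the two sides of the inequality is $(\Lambda/16)(16n)^{(\gamma-1)(l-1)}\ge1$.

Define recursively
$$Q_l(K)=(K+\delta_lB)\cap\big(c_{l-1}(K)+2\delta_{l-1}B\big),\qquad c_l(K)=\operatorname{cg}Q_l(K).\tag{8}$$
Lemma 3.1 shows that $c_0(K)\in K$. By induction, some $p\in K$ lies within $\delta_{l-1}$ of $c_{l-1}(K)$, and then
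$$p+\delta_lB\subset Q_l(K)\subset c_{l-1}(K)+2\delta_{l-1}B.\tag{9}$$
So (8) is well defined. The points $c_l(K)$ converge to a point $c(K)\in K$, and
$$\|c(K)-c_l(K)\|\le2\sum_{i\ge l}\delta_i\le4\delta_l.\tag{10}$$

**Multiscale Proximal Chebyshev Center Algorithm for (1):**

**Step 0:** Choose $\alpha\in(0,1)$, $\Lambda\ge\Lambda_0$ and one of the two levels. Set $K_1=X$ and $k=1$.

**Step 1:** Compute $c_0(K_k)$ from (6).

**Step 2:** Apply the corrections (8), and set $z^k=c(K_k)$.

**Step 3:** Call the oracle at $z^k$. Stop if $g^k=0$, or if the target level is used and $f(z^k)\le f^*+\varepsilon$.

**Step 4:** Form $K_{k+1}$ by (3), replace $k$ by $k+1$, and return to Step 1.

**Remark 1.** Definition 2.1 covers the usual stabilizations. Let the stability centers satisfy $x^1\in X$ and $x^{k+1}\in\{x^k,z^k\}$, and let
$$z^k=\operatorname*{argmin}_{x\in K_k}\Big\{m_k(x)+\frac{\mu_k}2\|x-x^k\|^2\Big\},\qquad\mu_k\ge\mu_{\min}>0,$$
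where $m_k$ is continuous and convex with values in $[-r(K_k),0]$ on $K_k$. The choice $m_k=\psi_{K_k}$ gives the subproblem of [14, 17], written for the level set in place of the epigraph. The choice $m_k=0$ gives the projection step of level methods [8].

Let $p^k$ be the projection of $x^k$ on $K_k$, and put $d=d_H(K_k,K_{k+1})$. Then
$$\|z^k-p^k\|^2\le\|z^k-x^k\|^2-\|p^k-x^k\|^2\le2r(K_k)/\mu_{\min}.$$
If $x^{k+1}=x^k$, then $\|p^{k+1}-p^k\|^2\le\|p^{k+1}-x^k\|^2-\|p^k-x^k\|^2\le4d$. If $x^{k+1}=z^k$, then $\|p^{k+1}-z^k\|\le d\le2\sqrt d$. Hence (4) holds with $\alpha=1/2$ and $\Lambda=2+\sqrt{8/\mu_{\min}}$.

The Steiner point is $O(\sqrt n)$-Lipschitz in $d_H$ [15], so it also gives a stable method.

**Remark 2.** Once $c_l(K)+2\delta_lB\subset K$, the recursion (8) is stationary. By (16) below, this happens as soon as $l\ge1$ and $r(K)\ge(n\Lambda)^{-\gamma^l/s}$. The number of centroids needed in Step 2 is therefore only doubly logarithmic in $1/r(K_k)$.

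## 3. Convergence analysis

We use three classical facts about a convex body $Q\subset\mathbb R^n$.

* **(F1)** Every closed half-space containing $\operatorname{cg}Q$ contains at least the fraction $1/e$ of the volume of $Q$ (Grünbaum [6]).
* **(F2)** The function $t\mapsto\operatorname{vol}\{x\in Q:\langle a,x\rangle\ge t\}$ is log-concave, by the Brunn–Minkowski inequality [2].
* **(F3)** If $\operatorname{cg}Q=0$, then $-Q\subset nQ$ [2]. Consequently, $\operatorname{cg}Q+(Q-Q)/(n+1)\subset Q$ for every $Q$.

The first two lemmas establish stability.

**Lemma 3.1.** *Let $K,L\in\mathcal K$ and $d=d_H(K,L)$. Then:*

(a) *$c_0(K)\in K$ and $|W(K)|\le1$;*

(b) *$\|c_0(K)-c_0(L)\|\le2\min\{1,\sqrt d,nd\}\le\Lambda d^\alpha/8$;*

(c) *if $L\subset K$, then $\|c_0(K)-c_0(L)\|\le2n(W(K)-W(L))$.*

*Proof.* Let $y\in B$ and $x\notin K$, and let $p$ be the projection of $x$ on $K$. Since $\|p-y\|\le2$,
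$$\psi_K(x)+\tfrac14\|x-y\|^2=\|x-p\|+\tfrac14\|x-y\|^2>\tfrac14\|p-y\|^2.$$
Thus $P_K(y)\in K$. On $K$, the two terms in (6) lie in $[-1,0]$ and $[0,1]$, respectively. This proves (a).

The gradient formula for Moreau envelopes gives $\nabla w_K(y)=(P_K(y)-y)/2$. By the divergence theorem,
$$c_0(K)=2n\int_{\|y\|=1}w_K(y)\,y\,d\nu(y),$$
where $\nu$ is the uniform probability measure. Together with (5), this proves (c) and the bound $2nd$ in (b).

Adding the strong convexity inequalities for the two problems (6) gives $\frac12\|P_K(y)-P_L(y)\|^2\le2d$. This yields the bound $2\sqrt d$. The bound $2$ follows from (a). Finally, $\min\{1,\sqrt d\}\le d^\alpha$ if $\alpha\le1/2$, and $\min\{\sqrt d,nd\}\le n^{2\alpha-1}d^\alpha$ if $\alpha>1/2$. ∎

**Lemma 3.2.** *For all $K,L\in\mathcal K$, we have $\|c(K)-c(L)\|\le\Lambda\,d_H(K,L)^\alpha$.*

*Proof.* Let $d=d_H(K,L)>0$ and $\Delta_l=\|c_l(K)-c_l(L)\|$. Fix $l\ge1$ and put
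$$t=\max\{d/\delta_l,\ \Delta_{l-1}/\delta_{l-1}\}.$$
Choose $p\in L$ within $\delta_{l-1}$ of $c_{l-1}(L)$, and let $T(x)=(x+tp)/(1+t)$. For $x\in Q_l(K)$,
$$\operatorname{dist}(T(x),L)\le\frac{\delta_l+d}{1+t}\le\delta_l,\qquad\|T(x)-c_{l-1}(L)\|\le\frac{2\delta_{l-1}+\Delta_{l-1}+t\delta_{l-1}}{1+t}\le2\delta_{l-1}.$$
Hence $T(Q_l(K))\subset Q_l(L)$. Exchanging $K$ and $L$ shows that $\operatorname{vol}Q_l(K)\ge(1+t)^{-n}\operatorname{vol}Q_l(L)$. So $T(Q_l(K))$ fills at least the fraction $(1+t)^{-2n}\ge1-2nt$ of $Q_l(L)$.

The body $Q_l(L)$ contains $p$ and has diameter at most $4\delta_{l-1}$. Therefore
$$\|c_l(L)-T(c_l(K))\|\le8nt\delta_{l-1},\qquad\|c_l(K)-T(c_l(K))\|=t\|T(c_l(K))-p\|\le4t\delta_{l-1}.$$
It follows that $\Delta_l\le12n\max\{d\delta_{l-1}/\delta_l,\Delta_{l-1}\}$. The ratios $\delta_{l-1}/\delta_l$ increase with $l$, and $\Delta_0\le2nd\le d\delta_0/\delta_1$. By induction,
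$$\Delta_l\le(12n)^l\,d\,\delta_{l-1}/\delta_l.\tag{11}$$

Put $\rho=\Lambda d^\alpha/16$. If $\delta_0\le\rho$, then (10) and Lemma 3.1(b) give $\|c(K)-c(L)\|\le\Delta_0+8\delta_0\le10\rho$.

Otherwise choose $l\ge1$ with $\delta_l\le\rho<\delta_{l-1}$. By (7),
$$d=\Big(\frac{16\rho}\Lambda\Big)^\gamma\le\frac\rho{\delta_{l-1}}\Big(\frac{16\delta_{l-1}}\Lambda\Big)^\gamma\le\frac{\rho\,\delta_l}{(16n)^l\delta_{l-1}}.$$
Now (11) gives $\Delta_l\le\rho$, and (10) gives $\|c(K)-c(L)\|\le9\rho$. ∎

We next construct a quantity that measures progress for $c$, as volume does for the centroid. Define
$$\Phi_0(K)=\frac{2n}{\delta_0}\big(1+W(K)\big),\qquad\Phi_l(K)=(n+1)\Phi_{l-1}(K)+\ln\frac{\operatorname{vol}Q_l(K)}{\operatorname{vol}(\delta_lB)}.\tag{12}$$
The volume of $Q_l(K)$ can increase when $K$ shrinks, because the ball in (8) moves. The factor $n+1$ compensates for this.

**Lemma 3.3.** *Let $L\subset K$ be in $\mathcal K$. Put $E_l=\Phi_l(K)-\Phi_l(L)$ and $\theta_l=e^{-E_l}$. Then $E_l\ge0$ and*
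$$c_l(K)\in\theta_lc_l(L)+(1-\theta_l)(K+\delta_lB)\qquad(l\ge0).$$

*Proof.* Lemma 3.1(c) gives
$$\|c_0(K)-c_0(L)\|\le\delta_0E_0.\tag{13}$$
If $E_0=0$, the assertion for $l=0$ follows at once. Otherwise $c_0(K)=\theta_0c_0(L)+(1-\theta_0)z$, where
$$z=c_0(K)+\frac{c_0(K)-c_0(L)}{e^{E_0}-1}\in K+\delta_0B.$$

Suppose the assertion holds for $l-1$. Write $\theta=\theta_{l-1}$ and $c_{l-1}(K)=\theta c_{l-1}(L)+(1-\theta)z$, where $\|z-p\|\le\delta_{l-1}$ for some $p\in K$. Let $T(x)=\theta x+(1-\theta)p$. For $x\in Q_l(L)$, we have $T(x)\in K+\delta_lB$ and
$$\|T(x)-c_{l-1}(K)\|\le\theta\|x-c_{l-1}(L)\|+(1-\theta)\|p-z\|\le2\delta_{l-1}.\tag{14}$$
Thus $T(Q_l(L))\subset Q_l(K)$, and this subset has relative volume
$$\lambda=\theta^n\operatorname{vol}Q_l(L)/\operatorname{vol}Q_l(K)\le1.$$
Splitting $Q_l(K)$ into the subset and its complement gives
$$c_l(K)=\lambda\theta\,c_l(L)+\lambda(1-\theta)p+(1-\lambda)z'$$
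for some $z'\in Q_l(K)$. By (12), $\theta_l=\lambda\theta\le1$. Both $p$ and $z'$ belong to $K+\delta_lB$, which completes the induction. ∎

To show that a cut makes definite progress, we need a similar inclusion with $L$ in place of $K$ on the right.

**Lemma 3.4.** *Let $Q'\subset Q$ be convex bodies with $\operatorname{vol}Q'=(1-\tau)\operatorname{vol}Q$, where $\tau\le1/9$. Then*
$$\operatorname{cg}Q\in(1-2\tau)\operatorname{cg}Q'+2\tau Q'.$$

*Proof.* Place the origin at $\operatorname{cg}Q'$. It suffices to show that $\langle a,\operatorname{cg}Q\rangle\le2\tau$ whenever $h_{Q'}(a)=1$.

Let $G(t)$ be the fraction of $Q$ on which $\langle a,x\rangle\ge t$. Then $G(1)\le\tau$, and (F1) gives $G(0)\ge(1-\tau)/e$. Hence $G(1)/G(0)\le e/8<1/e$. By (F2), $G(t)\le\tau e^{1-t}$ for $t\ge1$. Therefore
$$\langle a,\operatorname{cg}Q\rangle=\frac1{\operatorname{vol}Q}\int_{Q\setminus Q'}\langle a,x\rangle\,dx\le\tau+\int_1^\infty G(t)\,dt\le2\tau.\qquad∎$$

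Define $\Psi_0=\Phi_0$ and $\Psi_l=(2n+1)\Psi_{l-1}+2\Phi_l$. The next lemma takes the place of Grünbaum's inequality for the center $c$.

**Lemma 3.5.** *Let $j\ge1$, and let $L\subset K$ be in $\mathcal K$. If $r(L)\ge(n\Lambda)^{-\gamma^j/s}$ and $c(K)\notin\operatorname{int}L$, then*
$$\Psi_j(K)-\Psi_j(L)>2/9.$$

*Proof.* Put $\eta_l=\Psi_l(K)-\Psi_l(L)$. Then $\eta_0=E_0$ and $\eta_l=(2n+1)\eta_{l-1}+2E_l$. By Lemma 3.3, this sequence is nonnegative and nondecreasing.

Suppose that $\eta_j\le2/9$. We claim that
$$c_l(K)\in(1-\eta_l)c_l(L)+\eta_l(L+\delta_lB)\qquad(0\le l\le j).\tag{15}$$
For $l=0$ this follows from (13).

Assume (15) for $l-1$, and put $\eta=\eta_{l-1}$. Write $c_{l-1}(K)=(1-\eta)c_{l-1}(L)+\eta z$, where $\|z-p\|\le\delta_{l-1}$ for some $p\in L$. Let $T(x)=(1-\eta)x+\eta p$. As in (14),
$$Q':=T(Q_l(L))\subset Q_l(K)\cap(L+\delta_lB).$$
Since $E_{l-1}\ge0$, (12) gives $\operatorname{vol}Q_l(L)\ge e^{-E_l}\operatorname{vol}Q_l(K)$. So the fraction $\tau$ of $Q_l(K)$ outside $Q'$ satisfies
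$$\tau\le1-(1-\eta)^ne^{-E_l}\le n\eta+E_l\le\eta_l/2\le1/9.$$
By Lemma 3.4, $c_l(K)\in(1-2\tau)T(c_l(L))+2\tau Q'$. This expresses $c_l(K)$ as a convex combination of points of $L+\delta_lB$. In it, $c_l(L)$ has weight $(1-2\tau)(1-\eta)\ge1-\eta_l$. This proves (15).

We now bound the depth of $c_j(L)$ in $L$. Choose $p\in L$ within $\delta_{j-1}$ of $c_{j-1}(L)$. The body $Q_j(L)$ contains $p+\frac12\delta_{j-1}(L-p)$, and hence a ball of radius $r(L)\delta_{j-1}/2$. By (F3), it contains the ball of radius $r(L)\delta_{j-1}/(n+1)$ around $c_j(L)$. By (7) and the hypothesis, $r(L)\delta_{j-1}\ge16n\delta_j$. Since $Q_j(L)\subset L+\delta_jB$, we obtain
$$\psi_L(c_j(L))\le\delta_j-\frac{r(L)\delta_{j-1}}{n+1}\le-7\delta_j.\tag{16}$$

Finally, (10), (15) and the convexity of $\psi_L$ give
$$\psi_L(c(K))\le4\delta_j-7(1-\eta_j)\delta_j+\eta_j\delta_j=(8\eta_j-3)\delta_j<0.$$
Thus $c(K)\in\operatorname{int}L$, a contradiction. ∎

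These lemmas give the first main result.

**Theorem 3.6.** *Let $0<\alpha<1$, $\Lambda\ge\Lambda_0$ and $0<\varepsilon\le1/(n\Lambda)$. With either level, the algorithm of Section 2 is $(\alpha,\Lambda)$-stable. It produces a point with $f(z^k)\le f^*+\varepsilon$ within*
$$(3n)^{J+C}\ln(1/\varepsilon)$$
*oracle calls, where $J$ is given by (2) and $C$ depends only on $\alpha$.*

*Proof.* Stability follows from Lemma 3.2.

Suppose that none of $z^1,\dots,z^N$ is $\varepsilon$-optimal. For $k\le N$ we have $g^k\ne0$ and $f(z^k)\ge u_k$, so $z^k\notin\operatorname{int}K_{k+1}$. Also $u_k\ge f^*+\varepsilon$. Hence $K_{k+1}$ contains $x^*+\frac\varepsilon2(X-x^*)$, where $x^*$ solves (1). It follows that
$$r(K_{k+1})\ge\varepsilon/(2\sqrt n)\ge\varepsilon^2.$$

Let $j$ be the least integer with $\gamma^j\ge2s\gamma^J$. Then $j\ge1$ and $(n\Lambda)^{-\gamma^j/s}\le\varepsilon^2$. By Lemma 3.5, each of the $N$ cuts lowers $\Psi_j$ by more than $2/9$.

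By (9), (12) and Lemma 3.1(a), for $l\le j$,
$$0\le\Phi_l\le(n+1)^lH,\qquad H=\frac{4n}{\delta_0}+n\ln\frac{2^j}{\delta_j}.$$
Consequently,
$$0\le\Psi_j\le2H\sum_{l=0}^j(2n+1)^{j-l}(n+1)^l\le6H(2n+1)^j,$$
and $N\le27H(2n+1)^j$.

With constants depending only on $\alpha$, we have $j\le J+O(1)$, $1/\delta_0=n^{O(1)}$ and
$$\ln(2^j/\delta_j)=O(\gamma^j\ln(n\Lambda))=O(\ln(1/\varepsilon)).$$
The stated bound follows. ∎

**Remark 3.** The count uses only that the sets are nested, that $c(K_k)\notin\operatorname{int}K_{k+1}$, and that the radii are at least $\varepsilon^2$. It therefore applies to any separation oracle and any initial set in $\mathcal K$, with accuracy measured by the Chebyshev radius.

## 4. Worst-case test functions

Fix an $(\alpha,\Lambda)$-stable method that uses the target level, where now $\Lambda\ge1$ is arbitrary. We construct a function with $f^*=-\varepsilon$, so that the level is $0$. Each oracle answer is the value and gradient of one affine piece. The function is the maximum of these pieces and the constant $-\varepsilon$.

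The oracle first produces a localization set with $j$ widely separated length scales. Later cuts on a fine scale change the set so little that the method can barely move on coarser scales. After many such cuts, a single coarser cut makes all of them redundant. This is repeated about $n$ times on every scale.

**Parameters.** For an integer $j\ge1$, put
$$D=22j,\qquad M=20jD,\qquad\kappa=\frac{D-2}M,\qquad R=\lceil3M\ln(4n^j)\rceil.$$
There is an absolute constant $C_0$ with $jRM\le C_0j^6\ln n$. Let $q=\lfloor n/(C_0j^6\ln n)\rfloor$, and assume $q\ge2$. Define
$$N=q+q^2+\dots+q^j\le2n^j,\qquad\zeta=\frac1{8jN},\qquad\beta_l=(8j-2l)D\quad(1\le l\le j),$$
$$A=48jn^2N^2\Lambda,\qquad\sigma_1=1/A,\qquad\sigma_{l+1}=(\sigma_l/A)^\gamma.$$
Note that $6jD\le\beta_l\le8jD$. Assume also that
$$\varepsilon\le\sigma_j/(3n).\tag{17}$$

Reserve $jqR$ disjoint *groups* of $M$ coordinates. Arrange them into *cells* $(l,i)$, with $1\le l\le j$ and $1\le i\le q$, each consisting of $R$ groups. The coordinates in cell $(l,i)$ are said to have *scale* $l$.

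**The initial calls.** For a group $G$ of scale $l$ and signs $\omega_m\in\{-1,1\}$, $m\in G$, consider the 1-Lipschitz affine function
$$n^{-1/2}\Big(\sum_{m\in G}(n^{-1/2}+\omega_mx_m)-M\sigma_l\Big).\tag{18}$$
At each of the first $jqR$ calls, the oracle returns a function (18) that is largest at the trial point, among all unused groups and all signs. Its value there is at least $M/(2n)\ge1/n$. Later initial pieces are no larger at that point.

With the selected signs, introduce normalized coordinates $v_m=(n^{-1/2}+\omega_mx_m)/\sigma_l$. After the initial calls, the localization set $P$ is the product of the simplices
$$\Big\{v_m\ge0\ (m\in G),\quad\sum_{m\in G}v_m\le M\Big\}$$
and of the intervals belonging to unreserved coordinates. From now on, number the subsequent calls $1,\dots,N$, so that $K_1=P$.

**The remaining calls.** Consider the ordered $q$-ary tree of depth $j$, with its root omitted. List its $N$ nodes as $a(1),\dots,a(N)$ in postorder: subtrees are listed from left to right, and each node follows its descendants. Node $a(k)$ is *treated* at call $k$.

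For a node $a$, let $k(a)$ be its position in the list. Let $o(a)$ be the first position of a node in its subtree, including $a$ itself. We say that $a$ is *open* at the calls $o(a),\dots,k(a)$. If $a$ has an immediate left sibling $a^-$, then $o(a)=k(a^-)+1$.

Let $a$ have depth $l$ and be the $i$th child of its parent. After seeing $z^{o(a)}$, the oracle selects one normalized coordinate from each group of cell $(l,i)$. Let $\varphi_a$ be the average of these $R$ coordinates. The selection is made so that
$$\varphi_a(z^t)\le2\qquad(1\le t\le o(a)).\tag{19}$$

Such a selection exists. If the coordinates are selected independently and uniformly, then at a fixed point of $P$ the $R$ terms lie in $[0,M]$ and have means at most $1$. By Chernoff's bound, their average exceeds $2$ with probability at most $(e/4)^{R/M}\le e^{-R/(3M)}\le1/(2N)$. A union bound over $t$ gives (19).

Put $\varphi_{a^-}=0$ if $a$ has no left sibling, and define
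$$\chi_a(x)=\varphi_a(x)-\varphi_a(z^{o(a)})+\kappa\big(\varphi_{a^-}(z^{o(a)})-\varphi_{a^-}(x)\big).\tag{20}$$
Let $S_a$ be the sum of $\chi_b$ over $b=a$ and the ancestors of $a$. At call $k(a)$, the oracle returns the piece $\varepsilon F_a$, where
$$F_a(x)=1-k(a)\zeta-S_a(x)/\beta_l.\tag{21}$$

On $P$, we have $0\le\varphi_a\le M$. Thus (19) and $\kappa M=D-2$ imply
$$|\chi_a-\varphi_a|\le D\quad\text{on }P.\tag{22}$$
Since $\beta_lk(a)\zeta\le D$, we also have
$$S_a(x)\ge\beta_l\ \Rightarrow\ F_a(x)\le0\ \Rightarrow\ S_a(x)\ge\beta_l-D.\tag{23}$$

**Lemma 4.1.** *Let $x\in P$. At every stage of the construction, the functions already defined have the following properties.*

(a) *If $F_a(x)\le0$, then $F_b(x)\le0$ for every descendant $b$ of $a$.*

(b) *If $\varphi_a(x)=M-1$, then $F_b(x)\le-1$ for every node $b$ in the subtree of $a$.*

(c) *If $a(k)$ has depth $l$, then $d_H(K_k,K_{k+1})+r(K_k)\le3n\sigma_l$.*

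*Proof.* (a) Let $a$ and $b$ have depths $l<l'$. By (22) and (23),
$$S_b(x)\ge\beta_l-D-(l'-l)D\ge\beta_{l'}.$$

(b) By (22), $S_b(x)\ge M-1-jD\ge16jD$. This is at least twice every $\beta_l$.

(c) Take $x\in K_k$, and form $x'\in P$ by changing only the normalized coordinates of scale $l$. Set those selected by $a(k)$ and by all its earlier siblings to $M-1$, and set the others to $0$. Siblings use different cells, so this is possible.

By (b), $x'$ satisfies the cuts from the subtrees of these nodes. Every other node treated so far lies in the subtree of an earlier sibling $b$ of a proper ancestor of $a(k)$. Such a node $b$ has depth less than $l$, so $F_b(x')=F_b(x)\le0$. By (a), the cuts from its subtree also hold at $x'$.

Thus $x'\in K_{k+1}$, and $\|x-x'\|\le2qRM\sigma_l\le2n\sigma_l$. Moreover, $P$ lies in a slab of width $M\sigma_j$, so $r(K_k)\le n\sigma_l$. ∎

The next lemma shows that a new piece never contradicts an earlier answer. This is the purpose of the term with $\kappa$ in (20).

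**Lemma 4.2.** *Suppose that the steps from $z^1$ to $z^k$ satisfy (4), where $k\le N$. Then, for $1\le i\le k$,*
$$0<F_{a(i)}(z^i)\le1\qquad\text{and}\qquad F_{a(k)}(z^i)\le F_{a(i)}(z^i).$$

*Proof.* Let a node $b$ of depth $l$ be open at call $i\le k$. If $l=j$, then $i=o(b)$. Otherwise, all nodes treated at calls $o(b),\dots,i-1$ have depth greater than $l$. By (4) and Lemma 4.1(c),
$$\|z^i-z^{o(b)}\|\le N\Lambda(3n\sigma_{l+1})^\alpha\le\zeta\sigma_l/2.$$
The functions $\varphi_b$ and $\chi_b$ are $(2/\sigma_l)$-Lipschitz. In both cases, therefore,
$$\varphi_b(z^i)\le3,\qquad|\chi_b(z^i)|\le\zeta\qquad\text{if }b\text{ is open at call }i\le k.\tag{24}$$
The node $a(i)$ and its ancestors are open at call $i$. Hence
$$|F_{a(i)}(z^i)-(1-i\zeta)|\le\zeta/2,\tag{25}$$
which proves the first assertion.

Now let $i<k$ and $a=a(k)$. We claim that
$$S_a(z^i)\ge-j\zeta.\tag{26}$$
Among $a$ and its ancestors, call a node $b$ *late* if $o(b)>i$. The other nodes are open at call $i$, and each contributes at least $-\zeta$. So it suffices to show that the late nodes, if there are any, have a nonnegative total contribution.

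Let $b$ be late. If $b^-$ exists, then $i\le k(b^-)$, so (19) or (24) gives $\varphi_{b^-}(z^i)\le3$. This bound is trivial if $b^-$ does not exist. Therefore
$$\chi_b(z^i)\ge-2+\kappa\big(\varphi_{b^-}(z^{o(b)})-3\big)\ge-3.\tag{27}$$

Take the late node $b$ of least depth $l$. It has a left sibling, since otherwise it would open at call $1$ or together with its parent. The point $z^{o(b)}$ satisfies the cut of $b^-$, so (23) gives $S_{b^-}(z^{o(b)})\ge\beta_l-D$. The proper ancestors of $b^-$ are open at call $o(b)\le k$, and contribute at most $j\zeta\le1$ to this sum. By (22),
$$\varphi_{b^-}(z^{o(b)})-3\ge\beta_l-2D-4\ge3jD.$$
Since $3jD\kappa=3(D-2)/20\ge3j$, inequality (27) gives $\chi_b(z^i)\ge3j-2$. The other late nodes contribute at least $-3(j-1)$. This proves (26).

Finally, (25) and (26) yield
$$F_a(z^i)\le1-k\zeta+\zeta/2\le1-i\zeta-\zeta/2\le F_{a(i)}(z^i).\qquad∎$$

We can now prove the second main result.

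**Theorem 4.3.** *There are an absolute constant $C_0$ and a constant $C_1\ge1$, depending only on $\alpha\in(0,1)$, with the following property. Let $\Lambda\ge1$, and let $j\ge1$ be an integer such that*
$$q=\Big\lfloor\frac n{C_0j^6\ln n}\Big\rfloor\ge2,\qquad\ln(1/\varepsilon)\ge C_1j\gamma^j\ln(n\Lambda).$$
*Then every deterministic $(\alpha,\Lambda)$-stable cutting plane method with the target level makes more than $q^j$ calls on some instance of (1) with polyhedral $f$.*

*Proof.* The recursion for $\sigma_l$ gives $\ln(1/\sigma_j)\le2s\gamma^j\ln A$, and $\ln A=O(j\ln(n\Lambda))$. So (17) holds for a suitable $C_1$.

At each stage, let $\hat f$ be the maximum of $-\varepsilon$ and the pieces returned so far. We show by induction that:

* $\hat f$ is 1-Lipschitz, and its minimum over $X$ is $-\varepsilon$;
* at each trial point so far, the returned piece is positive and attains $\hat f$.

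These properties make the transcript a genuine run on $\hat f$ in which no $\varepsilon$-optimal point has been found. The next trial point must then lie in the localization set and satisfy (4).

During the initial calls, the second property follows from the choice of the pieces (18). Here we use that earlier pieces are nonpositive at later trial points. The minimum $-\varepsilon$ is attained by setting the normalized coordinates of all used groups to zero.

Consider a subsequent call $k$, and assume both properties before that call. Lemma 4.2 then applies. The function $F_{a(k)}$ is $(1/\sigma_j)$-Lipschitz and is at most $1$ at $z^k$. By (17), the new piece is 1-Lipschitz and is at most $3\varepsilon/\sigma_j\le1/n$ on $X$. It therefore does not affect the initial answers. By Lemma 4.2, it does not affect the other earlier answers either. It is positive at $z^k$, where all earlier pieces are nonpositive.

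To check the minimum, set the coordinates selected by the depth-one nodes opened so far to $M-1$, and set all other normalized coordinates to $0$. At this point of $P$, every piece $\varepsilon F_b$ is at most $-\varepsilon$ by Lemma 4.1(b). Every initial piece is at most $-\sigma_j/\sqrt n\le-\varepsilon$. This completes the induction.

Take the final $\hat f$ as $f$. None of its $N\ge q^j$ trial points after the initial calls is $\varepsilon$-optimal, and neither is any initial trial point. ∎

Let $N^*$ denote the least worst-case number of calls among all $(\alpha,\Lambda)$-stable methods with the target level.

**Corollary 4.4.** *Fix $\alpha\in(0,1)$. Let $n\to\infty$, with $\Lambda\ge\Lambda_0$, $\ln\Lambda\le n^{O(1)}$ and $\varepsilon\le1/(n\Lambda)$.*

(a) *If $J\to\infty$ and $J=n^{o(1)}$, then $N^*=n^{(1+o(1))J}$.*

(b) *If $\ln(1/\varepsilon)\le n^{O(1)}$, then $N^*$ is polynomially bounded in $n$ if and only if $n\Lambda\ge\varepsilon^{-t}$ for some constant $t>0$.*

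*Proof.* (a) We have $\ln(1/\varepsilon)=\gamma^J\ln(n\Lambda)=n^{o(J)}$, so Theorem 3.6 gives the upper bound. For the lower bound, apply Theorem 4.3 with $j=\lfloor J-\log_\gamma(C_1J)\rfloor$. Then $j=(1-o(1))J$ and $q=n^{1-o(1)}$.

(b) The stated condition says that $J$ is bounded. In that case Theorem 3.6 gives a polynomial bound. Otherwise $J\to\infty$ along a subsequence. Since $J=O(\ln n)$, part (a) applies to that subsequence. ∎

## 5. Conclusions

Theorem 3.6 shows that the dimension-free Hölder stability of a proximal Chebyshev center is compatible with quasi-polynomial oracle complexity. For the target level, Corollary 4.4 shows that the exponent of this bound is asymptotically optimal in the stated range. The upper bound is attained by a center that depends only on the current localization set, while the lower bound allows arbitrary memory.

For example, take $\alpha=1/2$, $16\le\Lambda\le n^{O(1)}$ and $\varepsilon=2^{-n}$. The estimate $O(\varepsilon^{-3})$ of [17] is then exponential in $n$. The best stable method with the target level needs $n^{(1+o(1))\log_2n}$ calls. The center of gravity method, which is not stable, needs $O(n^2)$.

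The results have three limitations. First, they count only oracle calls; like the center of gravity method, the algorithm assumes exact integration. Second, the lower bound concerns deterministic methods that are stable in one fixed Euclidean metric, so it does not restrict variable metric methods. Third, its proof uses the deep cuts supplied by the target level. For the best-value level, which is closer to the setting of [14, 17], we have proved only the upper bound.
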